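# Sharp limits on the resonance of generalized cables in relaxational media

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized cable theory predicts that a passive dendrite in a diffusive medium can resonate. This prediction rests on a ball-and-stick model, which leaves open whether other morphologies or media give a sharper resonance. We answer this question for all finite trees in relaxational media, which include resistive, capacitive and diffusive media. A resonance of the voltage transfer function with quality factor $Q$ has peak gain at most $2^{-CQ^2}$. The constant is $C=1$ in heterogeneous media, $6$ in homogeneous open-circuit models, $8$ in homogeneous closed-circuit models, and $128/9$ in fully diffusive closed-circuit models. Explicit constructions show that none of these constants can be increased. For homogeneous closed-circuit models with axial impedance proportional to $(i\omega)^{-\alpha}$, $0<\alpha<1$, we also find the range of resonance frequencies over all trees. It reduces to one frequency only for the Warburg exponent $\alpha=1/2$. We conclude that relaxational media can tune a dendritic tree sharply only by suppressing nearly all of the signal.

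## I. Introduction

Bédard and Destexhe [1] extended cable theory to neurons whose cytoplasm and surroundings have frequency-dependent impedances. One of their findings is that diffusive (Warburg) media make a passive ball-and-stick neuron resonate in the range of brain rhythms. They suggested that this resonance could contribute to oscillations, and that neurons of different sizes would share its frequency. Complex morphologies were left for later work. The formalism has since been used to compute magnetic fields, which show a similar resonance [2], and to interpret impedance measurements [3].

A resonance selects a rhythm only if it is narrow and still transmits a signal. Circuit theory gives the largest gain of a lumped resistor–capacitor (RC) ladder with prescribed poles and zeros [4,5]. A dendrite poses a different problem, because its poles are not prescribed and all of its compartments may have to share one membrane and one medium.

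Here we optimize over all trees and all relaxational media. We determine the attenuation that a given selectivity requires in each type of model, and construct trees that approach it. We then determine when the closed-circuit resonance frequency is independent of morphology.

## II. Methods

### Relaxational media

We use the Laplace variable $s\in\Omega=\mathbb C\setminus(-\infty,0]$, with $s=i\omega$ on the frequency axis. An impedance is *relaxational* if

$$z(s)=\int_{[0,\infty]}\frac{1+a}{s+a}\,d\nu(a),\tag{1}$$

where $\nu$ is a nonzero finite positive measure and the integrand equals 1 at $a=\infty$. Its reciprocal is a *relaxational admittance*. Resistances, capacitances, the powers $s^{-\alpha}$ with $0<\alpha<1$, and their series and parallel combinations are relaxational. So are all the media simulated in [1].

We use three classical facts.

**F1** ([6], Chaps. 6–7). The following are equivalent:

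- $y$ is a relaxational admittance;
- $y(s)/s$ is a relaxational impedance;
- $y$ is analytic in $\Omega$, positive on $(0,\infty)$, and $\operatorname{Im}y\ge0$ when $\operatorname{Im}s>0$.

Such a function has no zeros, and $0\le\arg y\le\arg s$ when $\operatorname{Im}s\ge0$.

**F2** (Cauer [7]). If $P(r)$ is analytic with positive real part for $\operatorname{Re}r>0$, and real for $r>0$, then $P(r)=rS(r^2)$ for a relaxational impedance $S$.

**F3** ([6], Chap. 6). A relaxational admittance satisfies

$$\ln y(s)=c+\int_0^\infty\Big(\frac t{1+t^2}-\frac1{s+t}\Big)\vartheta(t)\,dt,\qquad c\in\mathbb R,\quad 0\le\vartheta\le1 .$$

### Cable models

A neuron is a finite tree of cylindrical compartments. On each of them,

$$\partial_xV=-zI,\qquad \partial_xI=-yV,\tag{2}$$

where the impedance $z$ and admittance $y$ per unit length are relaxational. Voltage is continuous and current is conserved. Any node may carry a lumped relaxational admittance, such as a soma, and free ends are otherwise sealed. A lumped series impedance counts as a compartment with $y=0$.

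Let $z_m=r_m/(1+s\tau_m)$. The closed-circuit model of [1] has $z=z_i+z_e$, $y=1/z_m$ and $V=V_m$. The open-circuit model has $z=z_i$, $y=1/(z_m+z_e^{(m)})$ and $V=V_i$. When $z_e^{(m)}/z_m$ is uniform, $V_i$ and $V_m$ have the same transfer function.

A model is *homogeneous* if $z=\rho\,\zeta(s)$ and $y=\gamma\,\eta(s)$, where only the constants $\rho$ and $\gamma$ vary between compartments, and lumped admittances are multiples of $\eta$. We put $w=\zeta\eta$, which is proportional to the parameter $\kappa_\lambda^2$ of [1]. Table I lists four nested classes. In the last two, we take $\tau_m$ as the unit of time unless it is written explicitly.

| Type | Model | Constant $C$ | Upper bound on $Q$ at gain $\ge1\%$ |
|---|---|---|---|
| HET | arbitrary relaxational $z$, $y$ in each compartment | $1$ | 2.58 |
| FO | homogeneous, any $\zeta$ and $\eta$ (includes the open circuit) | $6$ | 1.06 |
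| FC | homogeneous closed circuit, $\eta=1+s\tau_m$ | $2\left(\omega_0\tau_m+\frac1{\omega_0\tau_m}\right)^2\ge8$ | 0.92 |
| FD | fully diffusive FC, $\zeta=s^{-1/2}$ | $128/9$ | 0.69 |

*Table I. Model types and the constants of Result 1.*

### Resonances

Current is injected at $P_a$, and $F_T=V(P_b)/V(P_a)$ is the transfer function to another point $P_b$. A *resonance* is a local maximum $\omega_0>0$ of $|F_T|$. Its quality factor is

$$Q=\frac{\omega_0}{\omega_+-\omega_-},$$

where $\omega_\pm$ are the nearest frequencies on either side at which $|F_T|=|F_T(\omega_0)|/\sqrt2$. Statements about $Q$ assume that both exist.

We write $u=\ln\omega$, $A=-\ln|F_T|$ and $A_0=A(u_0)$. Primes denote $d/du$. The trivial case $A\equiv0$ is excluded.

## III. Results

We first represent the attenuation of an arbitrary tree. We then treat the gain of a resonance, its frequency, and two extensions.

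### A. Attenuation in an arbitrary tree

#### 1. Integral representation

Let $Y(x,s)$ be the input admittance of the part of the tree beyond $x$, as seen from $P_a$. It is relaxational or zero (Appendix A). Since $I=YV$, Eq. (2) gives

$$F_T=e^{-G},\qquad G(s)=\int_{P_a}^{P_b}zY\,dx,\qquad A=\operatorname{Re}G(i\omega).\tag{3}$$

This expresses the familiar additivity of log-attenuation along a dendritic path [8].

In a homogeneous model, F1 shows that $w\in\Omega$. Replacing $I$ by $\zeta I$ reduces Eq. (2) to the case $z=\rho$, $y=\gamma w$. By Eq. (3) and F1, $G$ is then a relaxational admittance in the variable $w$. It vanishes at $w=0$, where $V$ is constant. Therefore

$$G=\int_{(0,\infty]}\frac{(1+b)\,w}{w+b}\,d\mu(b).\tag{4}$$

The finite positive measure $\mu$ carries all the dependence on morphology. The integrands in Eqs. (1), (3) and (4) are analytic in $s$ and locally uniformly bounded, so we may differentiate under the integrals.

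#### 2. Method to obtain the bounds

Suppose that $A>0$ and $A'(u_0)=0$, and define

$$M(u)=1+\frac2C\sinh^2(u-u_0).$$

Suppose also that some locally Lipschitz function $\Psi$ satisfies

$$A''/A\le\Psi(u,A'/A),\qquad M''/M\ge\Psi(u,M'/M).\tag{5}$$

Then $A'/A$ is a subsolution, and $M'/M$ a supersolution, of $L'=\Psi(u,L)-L^2$. Both vanish at $u_0$. Hence $A'/A\le M'/M$ to the right of $u_0$, with the reverse inequality to the left. Integration gives $A\le A_0M$.

At the half-power points, $A-A_0=\frac12\ln2$. Let $d$ be the smaller of their distances to $u_0$. Then $1/Q\ge e^d-e^{-d}=2\sinh d$, so

$$\frac{\ln2}2\le\frac{2A_0}C\sinh^2d\le\frac{A_0}{2CQ^2}.\tag{6}$$

Thus Eq. (5) implies $|F_T(\omega_0)|\le2^{-CQ^2}$.

#### 3. Method to show that a bound is optimal

Appendix B constructs trees whose transfer functions converge to

$$e^{-G},\qquad G=\sum_kZ_kY_k,\tag{7}$$

for any finite list of series impedances $Z_k$ and side-branch admittances $Y_k$ available in the class. In a homogeneous model, this includes every positive multiple of $w$ and of $w/(w+b)$.

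The attenuations converge with all their derivatives on compact intervals. Suppose that the limit has a nondegenerate minimum, and no other critical point between or at its half-power points. Then $\omega_0$, $A_0$ and $Q$ converge too.

It is therefore enough to find one such $G$ whose real part satisfies

$$A'(u_0)=0,\qquad A''(u_0)=\frac4C\,A_0>0.\tag{8}$$

Indeed, the half-power points of $e^{-NG}$ lie at distances $d$ from $u_0$ with $2NA_0d^2/C\sim\frac12\ln2$ as $N\to\infty$. Since $Q\sim1/(2d)$, the peak gain is $2^{-(C+o(1))Q^2}$.

### B. Gain of a resonance in the different models

**Result 1.** *In each class of Table I, every resonance of every tree satisfies*

$$|F_T(\omega_0)|\le2^{-CQ^2}.\tag{9}$$

*Each class contains models with $Q\to\infty$ and gain $2^{-(C+o(1))Q^2}$. In the FC class this holds for every prescribed limiting value of $\omega_0\tau_m$. In the HET class, equality is approached for every fixed $Q>0$.*

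We treat the first three classes here, and the FD class in Section III D.

#### Heterogeneous media

By Eq. (1) and F1, $\operatorname{Re}(zY)$ is a positive mixture of the kernels

$$K=\operatorname{Re}\frac{(1+a)(1+b)s}{(s+a)(s+b)}=\frac{(1+a)(1+b)(a+b)\,\omega^2}{(\omega^2+a^2)(\omega^2+b^2)},$$

including their limits for infinite $a$ or $b$. Each nonzero kernel has the form $1/K=c_1e^{2u}+c_2+c_3e^{-2u}$ with $c_j\ge0$. Put $m=K(c_1e^{2u}+c_3e^{-2u})\in[0,1]$. Then $|K'/K|\le2m$ and

$$K''/K=2(K'/K)^2-4m\le8m^2-4m\le4 .$$

Consequently

$$A>0,\qquad A''\le4A.\tag{10}$$

For $C=1$ we have $M=\cosh2(u-u_0)$, so Eq. (5) holds with $\Psi=4$.

For the converse, choose units with $\omega_0=1$. Take $Z_1=1$ and $Z_2=1/s$, with side branches $1/Y_1=1+b/s$ and $1/Y_2=b+1/s$. After scaling, Eq. (7) gives

$$A=\frac{A_0(1+b^2)}2\left[\frac{\omega^2}{\omega^2+b^2}+\frac1{1+b^2\omega^2}\right].$$

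As $b\to\infty$, this tends with its derivatives to $A_0\cosh2u$. That function gives equality in Eq. (6), for every $A_0>0$.

#### Homogeneous open-circuit models

By Eq. (4) and F1, $G$ maps $\Omega$ into $\Omega$. Applying F2 to $\sqrt{G(r^2)}$ gives

$$G=sS(s)^2\tag{11}$$

for a single relaxational impedance $S$. Appendix C deduces from this square structure that Eq. (5) holds with

$$C=6,\qquad\Psi(L)=2|L|+\tfrac16\max(2-3|L|,0)^2.\tag{12}$$

For the converse, take $S=(1+s)/(s^2+6s+1)$. It has negative poles and positive residues, so it is relaxational. Choose $\zeta=S$ and $\eta=sS$. This $\eta$ is the limit of open-circuit admittances with a large extracellular impedance, since $N/[z_m+N/(sS)]\to sS$.

Take $G=w$ and put $\sigma=\sinh u$. Then

$$G=\frac{1+i\sigma}{2(3+i\sigma)^2},\qquad A=\frac{9+5\sigma^2}{2(9+\sigma^2)^2}=\frac1{18}\Big(1+\frac{u^2}3+O(u^4)\Big).$$

This is Eq. (8) with $C=6$.

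#### Homogeneous closed-circuit models

Here $w=(1+s)\zeta$, so

$$\frac w{w+b}=\frac{1+s}{1+s+b/\zeta}.$$

The last denominator is a relaxational admittance. Equation (4) thus gives $G=(1+s)S$ for a relaxational impedance $S$. With $T=\omega^2$, it follows that $A$ is a nonnegative constant plus a positive mixture of

$$k_a=\operatorname{Re}\frac{1+s}{a+s}=\frac{a+T}{a^2+T}.\tag{13}$$

The derivatives of these kernels are

$$k_a'=\frac{2Ta(a-1)}{(a^2+T)^2},\qquad k_a''=\Big(2-\frac{4T}{a^2+T}\Big)k_a' .$$

Set $\xi=a(1+T)/(a^2+T)$. Using $\tanh u=(T-1)/(T+1)$, we find

$$\frac{k_a''-2\tanh u\;k_a'}{k_a}=\frac{8Ta(a-1)(a-T)}{(1+T)(a^2+T)^2}=\frac{2\xi(1-\xi)}{\cosh^2u}\le\frac1{2\cosh^2u}.\tag{14}$$

This gives the first inequality of Eq. (5), with $\Psi=2L\tanh u+1/(2\cosh^2u)$.

The constant in Table I is $C=8\cosh^2u_0$. With $d=u-u_0$,

$$\cosh^2u\,(M''-2\tanh u\;M')=\frac4C\cosh(u_0+d)\cosh(u_0-d)=\frac12+\frac4C\sinh^2d\ge\frac M2 .$$

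This is the second inequality of Eq. (5).

For the converse, fix $T_0=\omega_0^2$. Equality holds in Eq. (14) when $\xi=1/2$, that is, when

$$a^2-2(1+T_0)a+T_0=0 .$$

The roots satisfy $0<a_-<1<a_+$, so $k_{a_-}'<0<k_{a_+}'$. Choose $c_\pm>0$ such that $c_-k_{a_-}'+c_+k_{a_+}'=0$ at $u_0$, and take

$$\zeta=\frac{c_-}{s+a_-}+\frac{c_+}{s+a_+}.$$

Then $G=w$ satisfies Eq. (8). This medium consists of a capacitive (parallel RC) cytoplasm and a capacitive extracellular space, with relaxation times on opposite sides of $\tau_m$.

### C. Frequency of the closed-circuit resonance

In [1], the resonance is located from $|\kappa_\lambda|$. Over all trees, its range is set by two other quantities.

**Result 2.** *Consider an FC medium for which $\operatorname{Re}w$ has a strict local minimum at $\omega_1>0$, and $\operatorname{Re}(1/w)$ has a strict local maximum at $\omega_2>0$.*

1. *Every transfer function of every tree has exactly one resonance, in the closed interval between $\omega_1$ and $\omega_2$.*
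2. *Every interior point of this interval is the resonance frequency of some tree.*
3. *The interval is a single point if and only if $w(i\omega_1)$ is real.*

To show the first statement, note that

$$\cosh^2u\;k_a'=\frac{a(a-1)}2\Big(\frac{1+T}{a^2+T}\Big)^2\tag{15}$$

has a positive derivative, unless $a=0$ or $a=1$, when it vanishes. So a nonconstant $A$ has at most one critical point, which is a nondegenerate minimum.

Define $h_b=\operatorname{Re}[(1+b)^2w'/(w+b)^2]$. Equation (4) gives $A'=\int\frac b{1+b}h_b\,d\mu$. By Eq. (15), each $\cosh^2u\;h_b$ is nondecreasing. The same is true for the limits

$$h_\infty=(\operatorname{Re}w)',\qquad h_0=-(\operatorname{Re}(1/w))' .$$

These are analytic and not identically zero. Hence they have the signs of $\omega-\omega_1$ and $\omega-\omega_2$, respectively.

Equation (13) shows that $\operatorname{Re}w>0$. For $0<b<\infty$, the argument of $(w+b)^{-2}$ lies between those of $1$ and $w^{-2}$, which differ by less than $\pi$. At each frequency, $h_b$ is therefore a combination of $h_\infty$ and $h_0$ with positive coefficients. It follows that $A'<0$ below the interval and $A'>0$ above it, which proves the first statement.

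At an interior frequency $\omega$, the values $h_0$ and $h_\infty$ have opposite signs. So do $h_{b_1}$ and $h_{b_2}$ for small $b_1$ and large $b_2$. The trees of Appendix B that approximate $G=w/(w+b)$ can be chosen to vary continuously with $b\in[b_1,b_2]$. When the approximation is close enough at both endpoints, $A'(\omega)$ changes sign along this family. It thus vanishes for one tree, which proves the second statement.

If $w(i\omega_1)$ is real, then $h_0=h_\infty/w^2=0$ there, and $\omega_1=\omega_2$. Conversely, suppose that $\omega_1=\omega_2$. Then $w'$ and $w'/w^2$ are both imaginary at that frequency. Writing $\zeta$ in the form (1) gives

$$(1+s)^2\frac{dw}{ds}=\int(a^2-1)\Big(\frac{1+s}{a+s}\Big)^2d\nu(a).$$

At $s=i\omega$, the integrand has positive imaginary part for every $a\ne1$. Since $w$ is not constant, $w'\ne0$. Thus $w^2$ is real, and so is $w$ because $\operatorname{Re}w>0$. This proves the third statement.

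#### Power-law media

Let $\zeta=s^{-\alpha}$ with $0<\alpha<1$. The function $\operatorname{Re}(1/w)$ is positive and analytic, and vanishes at both ends of the frequency axis, so $\omega_2$ exists. Direct differentiation gives

$$\omega_1=\frac\alpha{1-\alpha}\cot\frac{\pi\alpha}2 .$$

On the other hand, $w$ is real only at $\omega=\tan(\pi\alpha/2)$. These two frequencies agree exactly when $\cos\pi\alpha=1-2\alpha$. The cosine is strictly concave on $[0,\frac12]$ and strictly convex on $[\frac12,1]$, so the only solution in $(0,1)$ is $\alpha=1/2$.

*Among these media, only the Warburg medium has a resonance frequency independent of morphology. Every FD tree resonates at exactly $1/(2\pi\tau_m)$.* For $\tau_m=5$ ms this is 31.8 Hz. With $\alpha=1/4$ and the same membrane, the resonances range from about 16.6 to 25.6 Hz.

#### Diffusive cytoplasm with a resistive extracellular medium

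Let $\zeta=r+s^{-1/2}$ with $r>0$. Then $\operatorname{Re}w=r+\sqrt2\cosh(u/2)$, so $\omega_1=1$, and $\omega_2$ exists as before. However, $w(i)=r(1+i)+\sqrt2$ is not real. In this model of [1], the resonance frequency does depend on morphology.

### D. Fully diffusive models

For the FD class we obtain the exact limit at every $Q$.

**Result 3.** *Define $d$ and $D$ by*

$$2\sinh d=1/Q,\qquad D^2=\cosh d\,\big(1+\tanh^2(d/4)\big).$$

*Every resonance of an FD tree satisfies $|F_T(\omega_0)|\le2^{-1/(D-1)}$. Equality is approached for every $Q>0$.*

After division by $\sqrt2$, the function $w=s^{1/2}+s^{-1/2}$ becomes

$$w=p+iq,\qquad p=\cosh(u/2),\qquad q=\sinh(u/2).\tag{16}$$

Hence $A$ is even. Its resonance is at $u_0=0$, and its half-power points are at $\pm d$. In Eq. (4), $A_0$ is the total mass of $\mu$.

Fix $u=d$. The Möbius map $b\mapsto(1+b)w/(w+b)$ sends the real line to the circle through $0$, $1$ and $w$. The center has real part $1/2$. The diameter is $|w||w-1|/q$, whose square is $2p\cosh d/(p+1)=D^2$.

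Every point of the circle thus has real part at most $(1+D)/2$. Equation (4) gives

$$\tfrac12\ln2=A(d)-A_0\le\tfrac12A_0(D-1),$$

which is the bound.

The center has imaginary part $(p^2+q^2-p)/(2q)$, which lies strictly between $0$ and $q$. So the rightmost point of the circle lies on the arc from $1$ to $w$ that avoids $0$. It corresponds to some $b\in(0,\infty)$. Taking $G=A_0(1+b)w/(w+b)$ with $A_0=\ln2/(D-1)$ gives equality.

Finally, the arithmetic–geometric mean inequality gives

$$D-1\le\sinh^2\frac d2+\frac12\tanh^2\frac d4\le\frac9{32}\sinh^2d=\frac9{128Q^2},$$

with asymptotic equality as $d\to0$. This completes the proof of Result 1.

At $Q=1/2$ the best possible gain is about 4%, and at $Q=1$ it is about $2.3\times10^{-5}$. For comparison, a semi-infinite cylinder has $G=A_0\sqrt w$ and $A=A_0(1+3u^2/32+\cdots)$, which corresponds to $C=64/3$. At large $Q$, the best tree therefore saves only one third of the cylinder's attenuation in decibels.

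### E. Loops and current injection

The exponent $Q^2$ depends on the absence of loops. Appendix D proves the following.

**Result 4.** *In any finite connected network of FD compartments, with loops allowed, $|F_T|$ is largest at $\omega\tau_m=1$. If this peak has quality factor $Q$, its gain is at most $e^{-(2\pi-o(1))Q}$ as $Q\to\infty$, uniformly over networks. The constant $2\pi$ is optimal, and a single loop suffices to approach it.*

Synapses supply current, so it is also natural to ask about the transfer impedance. Appendix E shows that sharp tuning of this quantity requires nearly the same voltage attenuation as in the HET bound.

**Result 5.** *In any HET tree, suppose that $|V(P_b)/I_{\rm inj}|$ has a resonance at $\omega_0$ with quality factor $Q$. Then $|F_T(\omega_0)|\le\sqrt e\;2^{-Q^2}$.*

## IV. Discussion

We have determined how far the resonance found in [1] can be sharpened by changing the tree or the relaxational medium.

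Our first conclusion is that any quality factor is possible, but the required attenuation in decibels grows as $Q^2$. No tree in a homogeneous medium can have $Q>1.06$ while transmitting 1% of the voltage. This limits the role that such resonances can play in selecting a rhythm.

Our second conclusion concerns the proposal that different neurons share a resonance frequency. For a common $\tau_m$, it is exactly true in the fully diffusive closed-circuit model, on every tree and between any two points. The value $1/(2\pi\tau_m)$ is close to the frequencies tabulated in [1]. The proposal fails for every other power law with $0<\alpha<1$, and for the mixed resistive–diffusive closed circuit.

The closest earlier results are those of Fialkow and Gerst [4] and of Paige and Kuh [5]. They maximize the gain of a lumped RC ladder with given poles and zeros, when its elements can be chosen freely. That setting resembles our HET class. We are not aware of an earlier sharp bound in terms of $Q$ alone, or of one that accounts for a shared medium and membrane. Cascading sections of increasing impedance, as in Appendix B, is a standard circuit technique. Representations such as Eq. (1) are also a standard source of physical bounds [9], including recent inequalities for driving-point impedances [10]. A different passive resonance, in the propagation distance of decaying waves, was described in [11]. It concerns a different quantity from $F_T$.

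Some limitations should be noted. The FO and FC bounds hold at every $Q$, but we have shown them to be optimal only as $Q\to\infty$. The extremal trees have extreme proportions and are not meant as anatomy. Equation (2) contains no extracellular coupling between different branches. Result 4 assumes that the loops are themselves diffusive, so it does not cover resistive gap junctions.

Finally, the bounds give a test that requires no knowledge of the morphology. If a two-site recording shows a peak with gain above $2^{-Q^2}$, no tree of relaxational cables can explain it. Another mechanism is needed, such as the effective inductance of voltage-dependent channels [12].

## Appendices

### Appendix A: Input admittance of a subtree

Consider a solution of Eq. (2) on the subtree beyond $x$, with lumped admittances $y_k$. Integrating $\partial_x(\bar VI)$ gives

$$\overline{V(x)}\,I(x)=\int\Big(\frac{|\partial_xV|^2}z+y|V|^2\Big)dx+\sum_ky_k|V_k|^2 .$$

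For $s\in\Omega$ with $\operatorname{Im}s\ge0$, F1 places every term on the right in the sector $0\le\arg\le\arg s$, whose opening is less than $\pi$. If $V(x)=0$, every term must vanish, and so $V\equiv0$. The lower half-plane follows by conjugation.

The finite linear system for the integration constants with $V(x)=1$ is therefore uniquely solvable, and its solution is analytic in $\Omega$. The same identity shows that $Y=I(x)$ satisfies the last condition of F1, unless it is identically zero. This argument also applies to networks with loops.

### Appendix B: Construction of the extremal trees

A cylinder of radius $R$ and length $l$ has total axial impedance proportional to $l/R^2$ and total shunt admittance proportional to $Rl$. These two factors can be chosen independently. Letting one of them tend to zero turns the cylinder's transfer matrix into that of a lumped series or shunt element. Every circuit below is thus a limit of trees of true cylinders with sealed ends.

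In a homogeneous model, a neck $\zeta/b$ ending in a head $\eta$ forms a side branch of admittance $\eta/(1+w/b)$. Its product with $\zeta$ is $bw/(w+b)$. In a heterogeneous model, take a resistive and a capacitive segment in series, ending in a very large head. The impedance of this branch tends to $c_1+c_2/s$, for any chosen $c_1,c_2>0$.

Now build a chain whose $k$th section is a series impedance $\varepsilon^{-k}Z_k$ followed by a shunt $\varepsilon^kY_k$. By F1, $Z_kY_k\in\Omega$, so $1+Z_kY_k\ne0$. Backward induction shows that the total admittance after the $k$th series element is $\varepsilon^k(Y_k+O(\varepsilon))$. Hence

$$F_T\to\prod_k(1+Z_kY_k)^{-1}\qquad(\varepsilon\to0).$$

Apply this to the list in which each pair $(Z_k/n,Y_k)$ is repeated $n$ times, and then let $n\to\infty$. The result is Eq. (7). All limits are locally uniform in $\Omega$, so the derivatives converge as well.

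### Appendix C: Differential inequality for homogeneous media

Write $S$ in the form (1), and put

$$dn=(1+a)\,d\nu,\qquad\chi=\frac{\omega^2}{a^2+\omega^2},\qquad c=\frac{2a\omega}{a^2+\omega^2}.$$

Then $S(i\omega)=R-iJ/\omega$, where

$$J=\nu(\{0\})+\int\chi\,dn,\qquad R=\nu(\{\infty\})+\int(1-\chi)\frac{dn}a,$$

and the integrals run over $(0,\infty)$. Equation (11) gives $A=2RJ$, so $R$ and $J$ are positive.

Since $\chi'=2\chi(1-\chi)=c^2/2$, we have

$$J''=2J'-2\int c^2\chi\,dn,\qquad R''=-2R'-2\int c^2(1-\chi)\frac{dn}a .$$

The two factors are linked by the identities

$$\int c\chi\,dn=-\omega R',\qquad\int c(1-\chi)\frac{dn}a=\frac{J'}\omega .$$

Put $m_1=J'/J\ge0$ and $m_2=-R'/R\ge0$. The Cauchy–Schwarz inequality gives

$$\frac1J\int c^2\chi\,dn+\frac1R\int c^2(1-\chi)\frac{dn}a\ge\Big(\frac{\omega R'}J\Big)^2+\Big(\frac{J'}{\omega R}\Big)^2\ge2m_1m_2 .$$

Therefore $A''/A\le2(m_1+m_2)-6m_1m_2$.

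With $L=A'/A=m_1-m_2$ and $m=\min(m_1,m_2)$, the right side equals

$$2|L|+(4-6|L|)m-6m^2 .$$

Its maximum over $m\ge0$ is the function $\Psi$ of Eq. (12).

It remains to check $M=1+t/3$, where $t=\sinh^2d$ and $d=u-u_0$. If $|M'/M|\ge2/3$, the required inequality is $M''\ge2|M'|$. This holds because $\cosh2d\ge|\sinh2d|$.

If $|M'/M|<2/3$, then $8t^2+3t<9$, so $t<1$. In this range $\Psi(L)=\frac23+\frac32L^2$, and

$$MM''-\tfrac23M^2-\tfrac32M'^2=\tfrac4{27}\,t\,(3-2t)\ge0 .$$

This proves Eq. (5).

### Appendix D: Networks with loops

Write $F_T=f(w)$, with $w$ as in Eq. (16), and fix $V(P_a)=1$. For real $w>0$ and $n\ge1$, the functions $V_n=(-\partial_w)^nV$ satisfy

$$-\partial_x(\rho^{-1}\partial_xV_n)+w\gamma V_n=n\gamma V_{n-1},\qquad V_n(P_a)=0 .$$

Here lumped admittances count as point masses of $\gamma$. The maximum principle gives $V\ge0$, and then $V_n\ge0$ by induction.

Thus $f$ is completely monotone, with $f(0)=1$. By Bernstein's theorem ([6], Chap. 1), $f(w)=\int e^{-wt}\,d\beta(t)$ for a probability measure $\beta$ on $[0,\infty)$. This extends to $\operatorname{Re}w>0$ by analyticity. In particular, $|f(w)|\le f(p)\le f(1)$, so the maximum is at $u=0$.

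The gain is even in $u$. At the upper half-power point we therefore have $1/Q=4pq\ge4q$, and also $p-1\le q^2/2$.

Fix $0<\theta<\pi/4$ and set $\ell=2\theta/q\ge8\theta Q$. The probability measure $d\beta_1=e^{A_0-t}d\beta$ gives mass at most $e^{A_0-\ell}$ to $t>\ell$. Taking the real part of $e^{i\theta}f(w)/f(1)$ yields

$$\frac1{\sqrt2}\ge\int e^{-(p-1)t}\cos(qt-\theta)\,d\beta_1\ge e^{-\theta q}\cos\theta-2e^{A_0-\ell}.$$

Since $\cos\theta>1/\sqrt2$, we obtain $A_0\ge8\theta Q-O_\theta(1)$ for large $Q$. Letting $\theta$ approach $\pi/4$ proves the bound.

For the converse, take a chain whose transfer function approximates $e^{-\ell w}$. Join a new point $P_b$ to its far end through $N\zeta$, and to its input through $e^\ell N\zeta$. This creates one loop. As $N\to\infty$ and the approximation improves,

$$F_T\to\frac{e^{-\ell}+e^{-\ell w}}{1+e^{-\ell}} .$$

Now let $\ell\to\infty$. Then $A_0=\ell-\ln2+o(1)$. At $u=2t/\ell$, the gain divided by its peak value tends to $|\cos(t/2)|$, uniformly for bounded $t$. The half-power points are thus at $u\sim\pm\pi/\ell$. Hence $Q\sim\ell/(2\pi)$ and $A_0\sim2\pi Q$.

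### Appendix E: Current injection

Let $Y_{\rm in}$ be the input admittance at $P_a$, and put $E=\ln|Y_{\rm in}|$. Then

$$B=-\ln|V(P_b)/I_{\rm inj}|=A+E .$$

By F3, with $T=\omega^2$,

$$\frac{dE}{dT}=\int_0^\infty\frac{t\,\vartheta(t)}{(t^2+T)^2}\,dt .$$

So $E$ is concave in $T$, and $m=E'(u_0)$ lies in $[0,1]$. With $d=u-u_0$, concavity gives

$$E-E(u_0)\le\tfrac m2(e^{2d}-1).$$

At the resonance, $A'(u_0)=-m$. Equation (10) and variation of constants give

$$A\le A_0\cosh2d-\tfrac m2\sinh2d .$$

Adding these inequalities yields $B-B(u_0)\le(2A_0+m)\sinh^2d$. The argument of Eq. (6) then gives $A_0\ge Q^2\ln2-\frac12$, which is Result 5.
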